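# Estimating ρV-coefficients in high-dimensional data: limits of the plug-in approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyodo, Nishiyama and Pavlenko showed that the $\rho V$ coefficients of $k$ normal random vectors can be estimated consistently in any dimension. Unlike the classical estimator, theirs need not be the $\rho V$ matrix of any covariance matrix. We ask whether an estimator can have both properties. We study the minimax risk, over all dimensions, of plug-in estimators built from a nonrandomized, rotation equivariant covariance estimator. With $n$ observations this risk is $O(n^{-1/2})$ for $k\le4$, and it tends to zero for every $k$. For each fixed $k\ge4000$, however, it tends to zero more slowly than every computable rate. The proof identifies $\rho V$ matrices with completely positive semidefinite matrices and encodes the games of the theorem $\mathrm{MIP}^*=\mathrm{RE}$ in a fixed number of vectors. We also consider reducing the dimension by linear maps. Two vectors can always be reduced to scalars with the same $\rho V$ coefficient. For three vectors we give explicit, well-conditioned examples in which an accurate reduction must keep almost the whole dimension of the first vector.

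*Key words:* RV-coefficient, Minimax lower bound, Equivariant estimation, Dimension reduction, Completely positive semidefinite matrix

## 1. Introduction

The dependence among $k$ random vectors is often summarized by the matrix of their $\rho V$ coefficients, due to Escoufier [6]. The classical estimator substitutes the sample covariance matrix into the definition. Hyodo, Nishiyama and Pavlenko [11, Lemma 1] showed that it is inconsistent in high dimensions. They corrected its numerator and denominator separately, and obtained an estimator $HRV$ that is consistent with no restriction on the dimension [11, Theorem 1].

The corrected coefficients no longer come from a fitted model. They may be negative, and there may be no distribution that has them as its coefficients. Such a distribution is needed, for example, to simulate from the fit. It is natural to try to improve the result of [11] by correcting the covariance matrix itself, or by reducing the dimension first. We give lower bounds for both approaches.

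### *1.1. Background and motivation*

The high-dimensional bias of the RV coefficient was discussed by Smilde et al. [23]. Yata and Aoshima [25] obtained an estimator with error $O_p(n^{-1/2})$, again by estimating the numerator and denominator separately. Covariance estimators of shrinkage type, such as that of Ledoit and Wolf [15], do produce a fitted model, and they are rotation equivariant. The use of $\rho V$ in dimension reduction goes back to Robert and Escoufier [20]. For Spearman's correlation, the question of which coefficient matrices are attainable was studied by Wang et al. [24].

For $\rho V$, Escoufier's operator representation shows that the attainable matrices are the Gram matrices of positive semidefinite matrices of unit norm. Such Gram matrices are called completely positive semidefinite; see Laurent and Piovesan [14] and Frenkel and Weiner [7]. Our problem depends on the size of the factors needed to approximate them within $\varepsilon$ when $k$ is fixed.

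Exact factorizations can need a size exponential in $\sqrt k$ [9, 18], and their size is unbounded for fixed $k\ge10$ [21, 5]. Abbasi et al. [1] bounded the size of approximate factors in terms of the traces of the original ones. For the related sets of quantum correlations of fixed size, the strongest published dimension lower bounds we know of are exponential in a power of $1/\varepsilon$; see Coladangelo [3].

Ji et al. [12] proved that approximating these sets is undecidable when their size is part of the input. Fu et al. [8] proved that exact membership is undecidable at a fixed size, which by itself does not exclude a computable approximation rate. The recent preprint [26] shows that the failure of matrix approximation in Tsirelson's problem already occurs for five projections.

We show that, for fixed $k\ge4000$, the required size eventually exceeds every computable function of $1/\varepsilon$. The only deep input to this bound is the theorem of [12]. Our reduction adapts several known devices:

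- a clock that records a computation [13];
- an input stored in numerical parameters [4, 8];
- von Staudt's way of expressing products by configurations of subspaces;
- the transfer of algebraic identities to approximate representations [22, 8].

### *1.2. Preliminaries and notations*

Let $\mathbf x=(\mathbf x_1^\top,\dots,\mathbf x_k^\top)^\top\sim\mathcal N(\boldsymbol\mu,\Sigma)$, where $\mathbf x_g\in\mathbb R^p$ and $\Sigma=(\Sigma_{gh})$. As in [11], block $g$ is observed on the first $n_g$ of a sequence of independent units, with $3\le n_1\le\dots\le n_k$. Its $n_g\times p$ data matrix is $X_g$.

For a positive semidefinite $\Sigma$ with nonzero diagonal blocks, put
$$R(\Sigma)=(\rho V_{gh})_{g,h\in[k]},\qquad \rho V_{gh}=\frac{\|\Sigma_{gh}\|_F^2}{\|\Sigma_{gg}\|_F\|\Sigma_{hh}\|_F}.$$
Let $\mathcal R_{k,d}$ be the set of these matrices when $p=d$. It is compact, because the blocks can be scaled so that $\|\Sigma_{gg}\|_F=1$. These sets increase with $d$, and their union is denoted by $\mathcal R_k$. With $\|\cdot\|_\infty$ the largest absolute entry, define
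$$\delta_k(d)=\sup_{R\in\mathcal R_k}\ \min_{R'\in\mathcal R_{k,d}}\|R-R'\|_\infty,\qquad N_k(\varepsilon)=\min\{d:\delta_k(d)\le\varepsilon\}.$$

A function is *computable* if an algorithm evaluates it at every argument. A *computable rate* is a computable nonincreasing sequence of positive rationals that tends to zero.

## 2. Methodology and theory

### *2.1. The parameter space of the ρV coefficients*

**Lemma 1.**

*(i) Every $R\in\mathcal R_{k,d}$ has the form $R_{gh}=\operatorname{tr}(A_gA_h)$, where the $A_g$ are real positive semidefinite $kd\times kd$ matrices with $\|A_g\|_F=1$. Conversely, every such Gram matrix with $D\times D$ factors belongs to $\mathcal R_{k,D}$.*

*(ii) The quantity $\delta_k(d)$ is nondecreasing in $k$ and decreases to zero as $d\to\infty$. For $k\le4$, $\delta_k(4)=0$.*

*Proof.* See Appendix A. □

As a benchmark, let $\widehat R$ have unit diagonal and off-diagonal entries $HRV_{gh}$, computed from the $n_1$ complete units and truncated to $[0,1]$. An entry is set to zero if its denominator is not positive. As recalled in Appendix B, the variance formulas of [11] give
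$$\sup_{p,\boldsymbol\mu,\Sigma}\mathrm E\|\widehat R-R(\Sigma)\|_\infty\le C_kn_1^{-1/2}.\tag{1}$$
Here and below, $C_k$ depends only on $k$.

### *2.2. The minimax risk of plug-in estimators*

A *plug-in estimator* has the form $R(\widehat\Sigma)$. Here $\widehat\Sigma$ is a nonrandomized, positive semidefinite $kp\times kp$ statistic whose diagonal blocks are almost surely nonzero. It is *equivariant* if, for all orthogonal $U_1,\dots,U_k$,
$$\widehat\Sigma_{gh}(X_1U_1,\dots,X_kU_k)=U_g^\top\,\widehat\Sigma_{gh}(X_1,\dots,X_k)\,U_h .$$
These are the rotations that leave $\rho V$ and $HRV$ unchanged. For complete data, the class includes the sample covariance matrix and its linear and nonlinear eigenvalue shrinkages. Its minimax risk is
$$r_k(\boldsymbol n)=\sup_p\ \inf_{\widehat\Sigma\ \mathrm{equivariant}}\ \sup_{\boldsymbol\mu,\ \Sigma\succ0}\mathrm E\|R(\widehat\Sigma)-R(\Sigma)\|_\infty .$$
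No limit is placed on the cost of computing $\widehat\Sigma$.

**Theorem 1.** *For every $k\ge2$,*
$$\delta_k(n_k+1)\le r_k(\boldsymbol n)\le\delta_k(n_1)+C_kn_1^{-1/2}.$$
*In particular, $r_k(\boldsymbol n)\to0$ as $n_1\to\infty$, and $r_k(\boldsymbol n)=O(n_1^{-1/2})$ when $k\le4$.*

*Moreover, consider any plug-in estimator, equivariant or not, whose cross-covariance blocks have rank at most $d$ for all $p$. Its worst-case risk over all dimensions is at least $\delta_k(kd+1)$.*

*Proof.* See Appendix B. □

So the inconsistency of the classical estimator can be removed within the plug-in class. Our main result shows how slow the resulting convergence must be.

**Theorem 2.** *Fix $k\ge4000$. For every computable function $\varphi:\mathbb N\to\mathbb N$,*
$$N_k(1/j)>\varphi(j)\qquad\text{for all sufficiently large }j.$$

*Proof.* See Appendix C. □

**Corollary 1.** *Fix $k\ge4000$ and a computable rate $(a_n)$. Then*
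$$r_k(\boldsymbol n)>a_{n_k}\qquad\text{whenever }n_k\text{ is sufficiently large.}$$
*The same lower bound holds for the worst-case risk of any plug-in estimator whose cross-covariance ranks are bounded by a computable function of $n_k$.*

Take equal sample sizes. By (1), $O(\varepsilon^{-2})$ observations suffice to estimate the coefficients within $\varepsilon$. For $k\ge4000$, the number needed by the best equivariant plug-in estimator is finite, but it eventually exceeds every tower of exponentials in $1/\varepsilon$, and every other computable bound.

The test of [11] is based on the population measure $\sum_{g<h}\rho V_{gh}$. The range of its weighted versions cannot be computed either.

**Corollary 2.** *Fix $k\ge4000$. No algorithm, given rational weights $w_{gh}$ of either sign and a rational $\varepsilon>0$, computes $\sup_{p,\Sigma}\sum_{g<h}w_{gh}\,\rho V_{gh}$ within $\varepsilon$.*

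Both corollaries are proved in Appendix D.

**Remark 1.** Corollary 1 needs a restriction such as equivariance or a rank bound. Otherwise one can project $\widehat R$ onto $\mathcal R_{k,p}$ and report a covariance matrix that realizes the projection in coordinates unrelated to the data. This at most doubles the error in (1). A random rotation of that matrix is equivariant in distribution, which is why we exclude randomization.

## 3. Linear dimension reduction

Another way to retain the classical estimator is to replace each $\mathbf x_g$ by $L_g\mathbf x_g$, where $L_g\ne0$ has small rank. Principal components, canonical variates, variable selection and random projections all have this form. Let $R^L(\Sigma)$ be the population $\rho V$ matrix of the reduced vectors. We allow the maps to be chosen with full knowledge of $\Sigma$, and in part (ii) we allow blocks of unequal dimension.

**Theorem 3.**

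*(i) If $k=2$ and $\Sigma\succ0$, there are maps of rank one with $R^L(\Sigma)=R(\Sigma)$.*

*(ii) There is an absolute constant $c>0$ with the following property. For every prime $\ell\ge5$, there is a covariance matrix $\Sigma$ of three vectors of dimensions $\ell,\ell,2\ell$, with all eigenvalues in $[1/8,2]$, such that*
$$\|R^L(\Sigma)-R(\Sigma)\|_\infty\ge c\left(1-\frac{\operatorname{rank}L_1}{\ell}\right)^2$$
*for all nonzero linear maps $L_1,L_2,L_3$.*

*Proof.* See Appendix E. □

The example is explicit. Consider the $\ell$-dimensional space of real functions on $\mathbb F_\ell\cup\{\infty\}$ whose values sum to zero. In an orthonormal basis, let $u$ and $w$ be the matrices induced by $t\mapsto-1/t$ and $t\mapsto t+1$. We take
$$\Sigma=\begin{pmatrix}H&T/4\\T/4&T\end{pmatrix},\qquad H=\begin{pmatrix}I&I/2\\I/2&I\end{pmatrix},\qquad T=\begin{pmatrix}I+u/4&w/4\\w^\top/4&I-u/4\end{pmatrix},\tag{2}$$
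where $H$ is the covariance matrix of $(\mathbf x_1,\mathbf x_2)$. The pair $(u,w)$ is a quantum expander obtained from a Cayley graph, as in Harrow [10].

**Remark 2.** Adding independent blocks extends (ii) to every $k\ge3$. Hence a linear reduction to a dimension that depends only on the accuracy is always available exactly when $k=2$.

## 4. Summary

The estimator of [11] has a dimension-free $n^{-1/2}$ rate, but its value need not belong to the parameter space. For $k\le4$, an equivariant plug-in estimator attains the same rate. For fixed $k\ge4000$, such estimators can be uniformly consistent, but at no computable rate. Linear reduction to a bounded dimension fails already for three vectors.

The hard distributions in Corollary 1 depend on the sample size, have very large dimension, and are not claimed to be well conditioned. We have not optimized the constant 4000, and the plug-in rate for $5\le k<4000$ is left open. Our results concern estimation and do not affect the level of the test in [11].

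## References

[1] P. Abbasi, A. Klingler, T. Netzer, Approximate completely positive semidefinite factorizations and their ranks, arXiv:2012.06471.

[2] A. Berman, N. Shaked-Monderer, Completely Positive Matrices, World Scientific, 2003.

[3] A. Coladangelo, A two-player dimension witness based on embezzlement, and an elementary proof of the non-closure of the set of quantum correlations, Quantum 4 (2020) 282.

[4] T. S. Cubitt, D. Pérez-García, M. M. Wolf, Undecidability of the spectral gap, Nature 528 (2015) 207–211.

[5] K. Dykema, V. I. Paulsen, J. Prakash, Non-closure of the set of quantum correlations via graphs, Communications in Mathematical Physics 365 (2019) 1125–1142.

[6] Y. Escoufier, Le traitement des variables vectorielles, Biometrics 29 (1973) 751–760.

[7] P. E. Frenkel, M. Weiner, On vector configurations that can be realized in the cone of positive matrices, Linear Algebra and its Applications 459 (2014) 465–474.

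[8] H. Fu, C. A. Miller, W. Slofstra, The membership problem for constant-sized quantum correlations is undecidable, arXiv:2101.11087.

[9] S. Gribling, D. de Laat, M. Laurent, Matrices with high completely positive semidefinite rank, Linear Algebra and its Applications 513 (2017) 122–148.

[10] A. W. Harrow, Quantum expanders from any classical Cayley graph expander, Quantum Information and Computation 8 (2008) 715–721.

[11] M. Hyodo, T. Nishiyama, T. Pavlenko, Testing independence in high-dimensional data: ρV-coefficient based approach, preprint (whose numbering we use). Journal version: Journal of Multivariate Analysis 178 (2020) 104627.

[12] Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen, MIP\* = RE, arXiv:2001.04383.

[13] A. Yu. Kitaev, A. H. Shen, M. N. Vyalyi, Classical and Quantum Computation, American Mathematical Society, 2002.

[14] M. Laurent, T. Piovesan, Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone, SIAM Journal on Optimization 25 (2015) 2461–2493.

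[15] O. Ledoit, M. Wolf, A well-conditioned estimator for large-dimensional covariance matrices, Journal of Multivariate Analysis 88 (2004) 365–411.

[16] A. Lubotzky, Discrete Groups, Expanding Graphs and Invariant Measures, Birkhäuser, 1994.

[17] J. E. Maxfield, H. Minc, On the matrix equation X′X = A, Proceedings of the Edinburgh Mathematical Society 13 (1962) 125–129.

[18] A. Prakash, J. Sikora, A. Varvitsiotis, Z. Wei, Completely positive semidefinite rank, arXiv:1604.07199.

[19] T. Radó, On non-computable functions, Bell System Technical Journal 41 (1962) 877–884.

[20] P. Robert, Y. Escoufier, A unifying tool for linear multivariate statistical methods: the RV-coefficient, Applied Statistics 25 (1976) 257–265.

[21] W. Slofstra, The set of quantum correlations is not closed, Forum of Mathematics, Pi 7 (2019) e1.

[22] W. Slofstra, T. Vidick, Entanglement in non-local games and the hyperlinear profile of groups, Annales Henri Poincaré 19 (2018) 2979–3005.

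[23] A. K. Smilde, H. A. L. Kiers, S. Bijlsma, C. M. Rubingh, M. J. van Erk, Matrix correlations for high-dimensional data: the modified RV-coefficient, Bioinformatics 25 (2009) 401–405.

[24] B. Wang, R. Wang, Y. Wang, Compatible matrices of Spearman's rank correlation, arXiv:1810.03477.

[25] K. Yata, M. Aoshima, High-dimensional inference on covariance structures via the extended cross-data-matrix methodology, arXiv:1503.06492.

[26] The synchronous Tsirelson's problem for binary measurements, preprint, arXiv:2612.09484.

## A. Proof of Lemma 1

(i) Scale the blocks so that $\|\Sigma_{gg}\|_F=1$, and let $J_g$ be the coordinate projection onto block $g$. The matrices $A_g=\Sigma^{1/2}J_g\Sigma^{1/2}$ satisfy $\operatorname{tr}(A_gA_h)=\|\Sigma_{gh}\|_F^2$. Conversely, given the $A_g$, the blocks $\Sigma_{gh}=A_g^{1/2}A_h^{1/2}$ form a positive semidefinite matrix satisfying the same identity.

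(ii) For monotonicity in $k$, repeat one block, approximate, and delete the extra block. The bounded set $\mathcal R_k$ contains a finite $\varepsilon$-net of itself, and this net lies in some $\mathcal R_{k,d}$. Hence $\delta_k(d)\to0$.

A positive semidefinite, entrywise nonnegative matrix of order at most four is a Gram matrix of nonnegative vectors in $\mathbb R^4$ [17, 2]. Use these vectors as the diagonals of the $A_g$ and apply (i). □

## B. Proof of Theorem 1

*The bound (1).* Scale the blocks as above. Let $\hat a,\hat b_g,\hat b_h$ be the unbiased estimators in [11] of $\|\Sigma_{gh}\|_F^2$, $\|\Sigma_{gg}\|_F^2$ and $\|\Sigma_{hh}\|_F^2$, computed from the complete units. Their variances are at most $C/n_1$ [11, Appendix B]. Also,
$$|\widehat R_{gh}-\rho V_{gh}|\le C\bigl(|\hat a-\rho V_{gh}|+|\hat b_g-1|+|\hat b_h-1|\bigr).$$
This follows from the truncation if either of the last two terms exceeds $1/2$, and from the Lipschitz continuity of $(b_gb_h)^{-1/2}$ otherwise. Taking expectations gives (1).

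*Lower bounds.* Suppose that, for each $g$, a subspace $V_g$ of dimension at most $D$ contains the column spaces of all $\widehat\Sigma_{gh}$ with $h\ne g$. Compress each block to $V_g$. This preserves the norms of the cross-covariance blocks and does not increase those of the diagonal blocks. One extra independent coordinate in each block restores the diagonal norms. Thus $R(\widehat\Sigma)\in\mathcal R_{k,D+1}$.

Positive definite matrices are dense and $R$ is continuous, so the worst-case risk is at least $\delta_k(D+1)$. Under the rank assumption we may take $D=kd$.

For an equivariant estimator, let $V_g$ be the row space of $X_g$. Let $U_g$ be the identity on $V_g$ and minus the identity on $V_g^\perp$, and leave the other blocks unrotated. The data do not change, so $\widehat\Sigma_{gh}=U_g\widehat\Sigma_{gh}$ for $h\ne g$. Hence we may take $D=n_k$.

*Upper bound.* Put $d=\min(p,n_1)$. Fix a finite $n_1^{-1/2}$-net of $\mathcal R_{k,d}$, and a covariance matrix realizing each of its points. Let $\Sigma^\circ$ realize the point nearest to $\widehat R$, with ties broken in a fixed order. Then $\Sigma^\circ$ is rotation invariant.

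Let $Q_g$ be the $p\times d$ matrix obtained by Gram–Schmidt from the first $d$ observations of block $g$, and set
$$\widehat\Sigma_{gh}=Q_g\Sigma^\circ_{gh}Q_h^\top.$$
On the null event that some $Q_g$ is undefined, set $\widehat\Sigma=I$. This estimator is equivariant, and $R(\widehat\Sigma)=R(\Sigma^\circ)$ almost surely. Its error is at most
$$2\|\widehat R-R(\Sigma)\|_\infty+n_1^{-1/2}+\min_{R'\in\mathcal R_{k,d}}\|R'-R(\Sigma)\|_\infty .$$
The last term is zero if $p\le n_1$ and is at most $\delta_k(n_1)$ otherwise. Now apply (1) and Lemma 1. □

## C. Proof of Theorem 2

We convert a game into a list of words, the list into equations in 19 unitaries, and the equations into linear relations among a fixed number of involutions. These linear relations can be read from a $\rho V$ matrix. Notation is local to this appendix.

### *C.1. Games and words*

A *game* consists of a finite question set $\mathcal X$, an answer set $[\nu]$ with $\nu\ge2$, a rational probability distribution $\lambda$ on $\mathcal X^2$, and a set of *losing* quadruples $(x,x',a,a')$ with $\lambda(x,x')>0$. All other quadruples are winning.

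A *strategy of dimension $D$* consists of a nonzero $D\times D$ matrix $\Psi$ and positive semidefinite matrices $F_{x,a},F'_{x,a}$ with $\sum_aF_{x,a}=\sum_aF'_{x,a}=I$. Its winning probability is
$$\|\Psi\|_F^{-2}\sum_{\rm winning}\lambda(x,x')\operatorname{tr}(\Psi^*F_{x,a}\Psi F'_{x',a'}).$$
This is the matrix form of a finite-dimensional entangled strategy.

**Theorem A** (Ji et al. [12, Sections 1.2 and 12.2]). *An algorithm assigns to each Turing machine $M$, run on the empty input, a game $G_M$ such that:*

*(a) if $M$ does not halt, every strategy wins with probability at most $1/2$;*

*(b) if $M$ halts, there are orthogonal projections $P_{x,a}$ on a nonzero finite-dimensional complex space $\mathcal H$, with $\sum_aP_{x,a}=I$ and $P_{x,a}P_{x',a'}=0$ for every losing quadruple.*

Part (b) is their perfect projective and consistent strategy, restricted to the support of its state.

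Fix $M$. Put $m=|\mathcal X|\nu$, and number the pairs $(x,a)$ by $j=j(x,a)\in\{0,\dots,m-1\}$. For a unitary $s$ and projections $P,f$, use the five letters
$$(g_1,\dots,g_5)=(s,\ s^*,\ P,\ 1-P,\ f).$$
Define the following words in these letters:
$$\Pi^+_{x,a}=s^{*j}Ps^j,\qquad \Pi^-_{x,a}=s^{*j}(1-P)s^j,$$
$$V_{x,a}=\Pi^+_{x,a}\Pi^-_{x,a-1}\cdots\Pi^-_{x,1}\quad(a<\nu),\qquad V_{x,\nu}=\Pi^-_{x,\nu-1}\cdots\Pi^-_{x,1},\qquad F_{x,a}=V_{x,a}^*V_{x,a}.\tag{3}$$
By telescoping, $\sum_aF_{x,a}=1$.

Let $\mathcal L_M$ be the list of words $fF_{x,a}fF_{x',a'}$ over all losing quadruples. Add the word $P(1-P)$, so that the list is nonempty.

If $M$ halts, all these words vanish in the following model on $\mathbb C^m\otimes\mathcal H$. Take $s$ to be the cyclic shift, $P=\bigoplus_{x,a}P_{x,a}$, and $f$ the projection onto summand 0. Indeed, $F_{x,a}$ is then block diagonal and acts as $P_{x,a}$ on that summand.

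### *C.2. Storing the list in six rational numbers*

For each word $g_{l_1}\cdots g_{l_q}$ in $\mathcal L_M$, write the string $0,l_q,\dots,l_1$. Concatenate these strings into one of length $L$, and repeat it periodically to obtain $(o_t)_{t\ge0}$.

For $l=0,\dots,5$, let $\chi_{l,t}=1$ if $o_t=l$, and $\chi_{l,t}=-1$ otherwise. The rational numbers $\theta_{l,t}=2\sum_{i\ge0}3^{-i-1}\chi_{l,t+i}$ satisfy
$$\theta_{l,t+1}=3\theta_{l,t}-2\chi_{l,t},\qquad 1/3\le\chi_{l,t}\theta_{l,t}\le1.\tag{4}$$

Take 19 unitary unknowns
$$c,\ s,\ w_1,\ w_2,\ v_0,\dots,v_5,\ y_e,\ y_f,\ y_P,\ b_0,\dots,b_5,$$
and abbreviate
$$e=\tfrac{1+y_e}2,\quad f=\tfrac{1+y_f}2,\quad P=\tfrac{1+y_P}2,\quad \beta_l=\tfrac{1+b_l}2,\quad Z_l=\tfrac{v_l+v_l^*}2,\quad W=\tfrac{w_1+w_2}2 .$$
The system $\mathcal S_M$ consists of the following equations, for $l=0,\dots,5$:

- (S1) $y_e^2=y_f^2=y_P^2=b_l^2=1$.
- (S2) Each of $c,y_e$ commutes with each of $s,y_P,y_f$.
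- (S3) $b_lZ_l=Z_lb_l$, $\quad c^*Z_lc=3Z_l-2b_l$, $\quad Z_le=\theta_{l,0}e$.
- (S4) $W\beta_0=0$, $\quad c^*Wc=\beta_0+\sum_{i=1}^5g_iW\beta_i$.

Only the six coefficients $\theta_{l,0}$ depend on $M$.

**Lemma 2.**

*(a) If $M$ halts, $\mathcal S_M$ has a solution in unitary matrices in which $ef$ has normalized trace $1/(Lm)$.*

*(b) Let $M$ be arbitrary. Suppose that unitaries of norm at most one solve $\mathcal S_M$ in a unital real Banach algebra with isometric involution. Then $\omega e=0$ for every $\omega\in\mathcal L_M$.*

*Proof.* (a) Tensor the model of C.1 with $\mathbb C^L$. On the new factor, let $c$ be the cyclic shift and $e$ the projection onto position 0. Put
$$b_l=\operatorname{diag}_t(\chi_{l,t}),\qquad v_l=\operatorname{diag}_t\bigl(\exp(\mathrm i\arccos\theta_{l,t})\bigr).$$
Let $W=\operatorname{diag}_t(W_t)$, with indices modulo $L$, where $W_{t+1}=I$ if $o_t=0$ and $W_{t+1}=g_{o_t}W_t$ otherwise. Since the listed words vanish, $W_t=0$ whenever $o_t=0$.

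By the singular value decomposition, the contraction $W$ is an average of two unitaries. All the equations hold, and $ef$ projects onto one of $Lm$ summands of equal dimension.

(b) Write $z^{(t)}=c^{*t}zc^t$. We drop the index $l$ and prove by induction that
$$Z^{(t)}e=\theta_te,\qquad b^{(t)}e=\chi_te .$$
The first identity holds at $t=0$. Assume it at $t$, and put $\iota=(1-\chi_tb^{(t)})/2$. This element commutes with $Z^{(t)}$, and $b^{(t)}\iota=-\chi_t\iota$. Therefore
$$Z^{(t+1)}\iota e=(3\theta_t+2\chi_t)\,\iota e .$$
The scalar has modulus at least 3 by (4), whereas $\|Z^{(t+1)}\|\le1$. So $\iota e=0$, which is the second identity at $t$. The first identity at $t+1$ follows from (S3) and (4).

Thus $\beta_l^{(t)}e$ equals $e$ when $o_t=l$, and zero otherwise. The letters commute with $c$, so (S4) gives
$$W^{(t)}e=0,\quad W^{(t+1)}e=e\quad\text{if }o_t=0,\qquad\qquad W^{(t+1)}e=g_{o_t}W^{(t)}e\quad\text{if }o_t\ne0.$$
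Following this recursion between two consecutive zeros of $(o_t)$ gives $\omega e=0$ for the word written there. □

### *C.3. Replacing products by linear relations*

Expand (S1)–(S4) in the 27 symbols given by the 19 unknowns together with $c^*,s^*,v_0^*,\dots,v_5^*$. Let $\mathcal W$ consist of the empty word $1$, these symbols, all words occurring in the expansions, and their prefixes.

The four groups of equations contribute at most 9, 12, 60 and 34 words of length at least two. Hence $|\mathcal W|\le143$, and $\mathcal W$ does not depend on $M$.

Let $\mathcal T$ consist of the following triples:

- $(v,1,v)$ and $(1,v,v)$, for $v\in\mathcal W$;
- $(v,u,vu)$, for each word $vu\in\mathcal W$ of length at least two with last symbol $u$;
- $(u,u^*,1)$, for the eight starred symbols.

There are at most 409 triples. Each triple $(v,v',v'')$ satisfies $vv'=v''$ when evaluated at unitaries.

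Given a matrix solution of $\mathcal S_M$, form $3\times3$ block matrices as follows. Let $E_i$ be the $i$th diagonal projection. For $ij\in\{12,23,13\}$, let $h$ be the remaining index, and let $S_{ij}(v)$ have $v$ in position $(i,j)$, $v^*$ in position $(j,i)$, and zeros elsewhere. The following matrices are Hermitian and square to the identity:
$$2E_i-1\qquad(i=1,2,3),\tag{5}$$
$$E_h+S_{ij}(v),\qquad E_h-S_{ij}(v),\qquad E_h+\tfrac35S_{ij}(v)+\tfrac45(E_i-E_j)\qquad(v\in\mathcal W),\tag{6}$$
$$\tfrac23\{S_{12}(v)+S_{23}(v')+S_{13}(v'')\}-\tfrac13\qquad((v,v',v'')\in\mathcal T).\tag{7}$$
For (7), the identity plus the sum in braces equals $\xi^*\xi$, where $\xi=(1,v,v'')$ is a block row with $\xi\xi^*=3$. Call these involutions $y_1,\dots,y_r$. Their number does not depend on $M$, and
$$r\le3+9\cdot143+409=1699 .$$

We next consider the same relations abstractly. Let $\Gamma$ be the free product of $r$ groups of order two, with generators $\eta_1,\dots,\eta_r$ labelled by (5)–(7). In the group algebra $\mathbb Q\Gamma$, define $E_i$ by solving (5), and $S_{ij}(v)$ by solving the first expression in (6). These are affine expressions in the generators.

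Let $\mathcal A_M$ be the following finite, computable set of affine expressions:

- $E_1+E_2+E_3-1$;
- the difference between each generator and the expression that labels it;
- $\sum_va_vS_{13}(v)$, for each expanded equation $\sum_va_vv=0$ of $\mathcal S_M$.

All of them vanish at the involutions $y=(y_i)$ obtained from a matrix solution.

Let $\mathfrak B_M$ be the quotient of the real Banach algebra $\ell^1(\Gamma)$ by the closed ideal generated by $\mathcal A_M$. It inherits the isometric involution $\gamma^*=\gamma^{-1}$, and we allow it to be zero. Define elements of $\mathbb Q\Gamma$ by
$$\sigma_{ij}(v)=E_i\{E_h+S_{ij}(v)\}E_j,\qquad\sigma=\sigma_{13}(1),\qquad\pi(v)=\sigma_{13}(v)\sigma^*.$$
Each has $\ell^1$ norm at most one, because the factor in braces is a generator.

**Lemma 3.** *For every $M$, the elements $\pi(u)$, with $u$ ranging over the 19 unknowns, are unitaries that solve $\mathcal S_M$ in $E_1\mathfrak B_ME_1$. In $\mathfrak B_M$, the element $\pi(v)$ is the word $v$ evaluated at this solution, and*
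$$S_{13}(v)=\pi(v)\sigma+\sigma^*\pi(v)^*.$$

*Proof.* We work in $\mathfrak B_M$. If an idempotent $E$ anticommutes with $z$, then $Ez=zE=0$; to see this, multiply $Ez+zE=0$ by $E$ on either side. Since $E_i$, $E_j$ and $E_i+E_j=1-E_h$ are idempotents, it follows that $E_iE_j=0$ for $i\ne j$.

Write $S=S_{ij}(v)$. Squaring the first two expressions in (6) gives $E_hS=SE_h=0$ and $S^2=E_i+E_j$. Squaring the third shows that $S$ anticommutes with $E_i-E_j$. Hence $E_iSE_i=E_jSE_j=0$, and
$$S=\sigma_{ij}(v)+\sigma_{ij}(v)^*,\qquad\sigma_{ij}(v)\sigma_{ij}(v)^*=E_i,\qquad\sigma_{ij}(v)^*\sigma_{ij}(v)=E_j .$$
So each $\pi(v)$ is unitary in $E_1\mathfrak B_ME_1$, $\pi(1)=E_1$, and the formula for $S_{13}(v)$ holds.

Let $U$ be the sum in braces in (7). Squaring (7) gives $U^2=U+2$. The $(1,3)$ corner of this identity is
$$\sigma_{12}(v)\sigma_{23}(v')=\sigma_{13}(v'').$$
Using also the triples $(v,1,v)$, $(1,1,1)$ and $(1,v',v')$, we obtain
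$$\pi(v)\pi(v')=\sigma_{12}(v)\sigma_{23}(1)\cdot\sigma_{23}(1)^*\sigma_{12}(1)^*\cdot\sigma_{12}(1)\sigma_{23}(v')\cdot\sigma^*=\pi(v'').$$
By the choice of $\mathcal T$, the map $\pi$ therefore respects starred symbols and is multiplicative along every word of $\mathcal W$.

Finally, multiply $\sum_va_vS_{13}(v)=0$ by $E_1$ on the left and by $\sigma^*$ on the right. This gives $\sum_va_v\pi(v)=0$. □

### *C.4. Reading involutions from a ρV matrix*

For the rest of this appendix, $k=2r+1<4000$. By Lemma 1(ii), it suffices to prove Theorem 2 for this $k$. Let $\tau$ denote the normalized trace.

**Lemma 4.** *Let $y_1,\dots,y_r$ be Hermitian involutions. There is $R\in\mathcal R_k$ with the following property. If $R$ is within $\varepsilon$ of $\mathcal R_{k,d}$, then there are real symmetric $kd\times kd$ involutions $Y_1,\dots,Y_r$ and a real positive semidefinite $K$ with $\|K\|_F=1$ such that*
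$$\|Y_iK-KY_i\|_F\le10\sqrt\varepsilon,\tag{8}$$
*and, for every real affine expression $z$,*
$$\left|\,\|z(Y)K\|_F-\tau(z(y)^2)^{1/2}\right|\le7\sqrt\varepsilon\,\|z\|_1.\tag{9}$$

*Proof.* Regard the $y_i$ as real symmetric matrices of twice the size, say $D$. Consider the $k$ positive semidefinite matrices
$$I/\sqrt D,\qquad (I\pm y_i)/(2\sqrt D).$$
Their norms are at most one. Let $R$ be the Gram matrix of their normalizations, using any positive semidefinite matrix of unit norm in place of a zero matrix.

Factor the approximating element of $\mathcal R_{k,d}$ by Lemma 1, and multiply its factors by the original norms. This gives positive semidefinite matrices $K,B_i^\pm$ whose inner products are within $\varepsilon$ of the original ones, with $\|K\|_F=1$. Dropping the index $i$, we have
$$\|K-B^+-B^-\|_F\le3\sqrt\varepsilon,\qquad\operatorname{tr}(B^+B^-)\le\varepsilon .$$

Let $H=B^+-B^-$, with positive and negative parts $H_+$ and $H_-$. Positivity gives $\|H\|_F^2\le\operatorname{tr}(B^+H_+)+\operatorname{tr}(B^-H_-)$. Therefore
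$$\|B^+-H_+\|_F^2+\|B^--H_-\|_F^2\le\|B^+\|_F^2+\|B^-\|_F^2-\|H\|_F^2\le2\varepsilon,$$
and so $\|K-|H|\|_F\le5\sqrt\varepsilon$.

Let $Y$ be the sign of $H$, taken as $1$ on its kernel. Then $Y|H|=|H|Y=H$. Thus both $YK$ and $KY$ are within $5\sqrt\varepsilon$ of $H$, which proves (8).

For $z=a_0+\sum_ia_i\eta_i$, the squared norm of $a_0K+\sum_ia_iH_i$ differs from $\tau(z(y)^2)$ by at most $4\varepsilon\|z\|_1^2$. Replacing each $H_i$ by $Y_iK$ changes the norm by at most $5\sqrt\varepsilon\|z\|_1$. This proves (9). □

Suppose that $M$ halts, and let $y$ be the involutions (5)–(7) built from Lemma 2(a). Call $(Y,K)$ an *$\varepsilon$-model* for $M$ if it satisfies the conclusion of Lemma 4 for this $y$. A machine that does not halt has no $\varepsilon$-models, by convention.

For $z\in\mathbb Q\Gamma$, let $\deg z$ be the largest word length in its support. In an $\varepsilon$-model,
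$$\|z(Y)\|_{\rm op}\le\|z\|_1,\qquad\|z(Y)K-Kz(Y)\|_F\le10\sqrt\varepsilon\,\|z\|_1\deg z.\tag{10}$$

**Lemma 5.** *Given $M$, an element $z\in\mathbb Q\Gamma$ that vanishes in $\mathfrak B_M$, and a rational $\kappa>0$, one can compute a rational $\varepsilon>0$ such that $\|z(Y)K\|_F\le\kappa$ in every $\varepsilon$-model for $M$. The computation terminates whether or not $M$ halts.*

*Proof.* Enumerate the finite sums
$$z'=\sum_jc_j\gamma_jz_j\gamma'_j,\qquad c_j\in\mathbb Q,\quad\gamma_j,\gamma'_j\in\Gamma,\quad z_j\in\mathcal A_M.$$
They are dense in the ideal, so we eventually find one with $\|z-z'\|_1<\kappa/2$. Since $z_j(y)=0$, (9) and (10) give
$$\|z(Y)K\|_F\le\kappa/2+\sqrt\varepsilon\sum_j|c_j|\,\|z_j\|_1\,(7+10\deg\gamma'_j).$$
Choose $\varepsilon$ so that the last term is at most $\kappa/2$. □

### *C.5. Recovering a strategy*

**Lemma 6.** *There is a computable map $M\mapsto\varepsilon(M)>0$ such that, if $M$ halts and $\delta_k(d)\le\varepsilon(M)$, then $G_M$ has a real strategy of dimension $kd$ that wins with probability at least $3/4$.*

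*Proof.* In $\mathbb Q\Gamma$, define
$$q=\tfrac14\{E_1+\pi(y_e)\}\{E_1+\pi(y_f)\},\qquad\Pi^\pm_{x,a}=\tfrac12\{E_1\pm\pi(s)^{*j}\pi(y_P)\pi(s)^j\},$$
and define $V_{x,a}$ and $F_{x,a}$ from these by (3). All have $\ell^1$ norm at most one. Their images in $\mathfrak B_M$ are the projection $ef$ and the words (3) of the solution in Lemma 3. Also put
$$\Lambda=\tfrac14\{S_{13}(1)+S_{13}(y_e)+S_{13}(y_f)+S_{13}(y_ey_f)\}.$$

The following two elements vanish in $\mathfrak B_M$, for every $M$:
$$z_1=\Lambda-q\sigma-\sigma^*q,\qquad z_2=q^*q-\sum_{\rm winning}\lambda(x,x')\,q^*F_{x,a}\,q\,F_{x',a'} .$$
For $z_1$ this follows from Lemma 3. For $z_2$, the corresponding sum over all quadruples equals $q^*q$. A losing term is a multiple of $fF_{x,a}fF_{x',a'}e$, because $e$ commutes with all five letters. It therefore vanishes by Lemma 2(b).

Now evaluate all these elements in an $\varepsilon$-model, and put $\Psi=qK$.

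*The measurements.* For contractions $A$ and $B$,
$$\left(\tfrac{A+B}2\right)^{\!\top}\left(\tfrac{A+B}2\right)+\left(\tfrac{A-B}2\right)^{\!\top}\left(\tfrac{A-B}2\right)=\tfrac12(A^\top A+B^\top B)\preceq I.$$
Applying this successively in (3) gives $F_{x,a}\succeq0$ and $\sum_aF_{x,a}\preceq I$.

*The norm of $\Psi$.* Let $\kappa=1/(4Lm)$. In the exact model, $\tau(\Lambda(y)^2)=2/(3Lm)\ge(3\kappa)^2$. By (9) and the definition of $z_1$,
$$3\kappa\le2\|\Psi\|_F+\Bigl\{7\sqrt\varepsilon\|\Lambda\|_1+\|z_1K\|_F+\|\sigma K-K\sigma\|_F\Bigr\}.\tag{11}$$

*The winning probability.* Moving $K$ past $F_{x',a'}$ gives
$$\sum_{\rm winning}\lambda(x,x')\operatorname{tr}(\Psi^\top F_{x,a}\Psi F_{x',a'})\ge\|\Psi\|_F^2-\Bigl\{\|z_2K\|_F+\sum_{\rm winning}\lambda(x,x')\|KF_{x',a'}-F_{x',a'}K\|_F\Bigr\}.\tag{12}$$

By (10) and Lemma 5, we can compute $\varepsilon(M)$ such that, in every $\varepsilon(M)$-model, the expression in braces is at most $\kappa$ in (11) and at most $\kappa^2/4$ in (12). Then $\|\Psi\|_F\ge\kappa$, and the left side of (12) is at least $\frac34\|\Psi\|_F^2$.

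Add $I-\sum_aF_{x,a}$ to $F_{x,1}$, and let both players use the resulting matrices. This gives a strategy, and no term on the left of (12) decreases.

Finally, if $M$ halts and $\delta_k(d)\le\varepsilon(M)$, Lemma 4 supplies an $\varepsilon(M)$-model of dimension $kd$. □

### *C.6. Completion of the proof*

Let $B(t)$ be the longest running time of a halting two-symbol machine with at most $t$ states. By Radó's theorem [19], $B$ eventually exceeds every computable function.

Among the machines with at most $t$ states, consider those whose game has a real strategy of dimension at most $D$ that wins with probability at least $3/4$. This property is decidable, by Tarski's decision procedure for the real field. Each such machine halts, by Theorem A(a). Hence their longest running time $\Phi(t,D)$, taken as zero if there are none, is computable. It is nondecreasing in $D$.

Choose a computable, strictly increasing sequence of integers $(j_t)$ with $1/j_t\le\varepsilon(M)$ for all machines with at most $t$ states. Lemma 6 gives
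$$B(t)\le\Phi\bigl(t,\ kN_k(1/j_t)\bigr).$$

Given $\varphi$, put $\psi(t)=\max_{j\le j_{t+1}}\varphi(j)$. For all large $t$ we have $B(t)>\Phi(t,k\psi(t))$, and therefore $N_k(1/j_t)>\psi(t)$. For $j_t\le j\le j_{t+1}$, it follows that
$$N_k(1/j)\ge N_k(1/j_t)>\varphi(j).\qquad\square$$

## D. Proofs of Corollaries 1 and 2

*Corollary 1.* By Theorem 1, it suffices to show that $\delta_k(\psi(n))>a_n$ for every computable $\psi$ and all large $n$. The functions
$$t(j)=\min\{n:a_n\le1/(j+1)\},\qquad\varphi(j)=\max_{n\le t(j)}\psi(n)$$
are computable. For large $n$, choose $j$ with $1/(j+1)<a_n\le1/j$. Then $n<t(j)$, and $j\to\infty$ with $n$. Theorem 2 gives $\psi(n)\le\varphi(j)<N_k(1/j)$. Hence $\delta_k(\psi(n))>1/j\ge a_n$. □

*Corollary 2.* Let $h(w)$ be the supremum in question, and let $h_d(w)$ be the maximum over $\mathcal R_{k,d}$. Both are 1-Lipschitz for the $\ell^1$ norm. By Tarski's procedure, $h_d$ can be computed to any accuracy.

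Suppose that the same is true of $h$. On the set $\|w\|_1\le1$ we have $0\le h-h_d\le\delta_k(d)\to0$. Using a finite rational net, we can therefore find, given $j$, a value $d(j)$ such that $h-h_{d(j)}\le1/j$ on this set. By convex separation, every $R\in\mathcal R_k$ is then within $1/j$ of the convex hull of $\mathcal R_{k,d(j)}$.

By Carathéodory's theorem, a point of this hull is a combination $\sum_it_iR(\Sigma^{(i)})$ of at most $k^2$ terms. Normalize the diagonal blocks of each $\Sigma^{(i)}$. The blockwise direct sum of the matrices $\sqrt{t_i}\,\Sigma^{(i)}$ then realizes this combination. So $N_k(1/j)\le k^2d(j)$, which contradicts Theorem 2. □

## E. Proof of Theorem 3

Put $\Omega_{gh}=\Sigma_{gg}^{-1/2}\Sigma_{gh}\Sigma_{hh}^{-1/2}$. Let $C_g$ be the matrix $\Sigma_{gg}^{1/2}L_g^\top L_g\Sigma_{gg}^{1/2}$, scaled to unit Frobenius norm. Then
$$R^L_{gh}=\operatorname{tr}(C_g\Omega_{gh}C_h\Omega_{hg}).\tag{13}$$

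(i) The case $p=1$ is immediate, so let $p\ge2$. Taking $L_g=I$ in (13) gives $\rho V_{12}\le\|\Omega_{12}\|_{\rm op}^2$. The squared correlation of $a_1^\top\mathbf x_1$ and $a_2^\top\mathbf x_2$ is continuous on the connected set of pairs of nonzero vectors. It takes the values $0$ and $\|\Omega_{12}\|_{\rm op}^2$, so it also takes the value $\rho V_{12}$.

(ii) In (2), $u$ is a symmetric involution and $w$ is orthogonal. The eigenvalues of $H$ and $T$ lie in $[1/2,3/2]$, and $\|T/4\|_{\rm op}\le3/8$. So the eigenvalues of $\Sigma$ lie in $[1/8,2]$.

We use the following consequence of Selberg's theorem [16, Sections 4.3–4.4]. There is $\gamma>0$, independent of $\ell$, such that in every orthogonal representation of $\mathrm{PSL}_2(\mathbb F_\ell)$,
$$\|u\cdot\xi-\xi\|^2+\|w\cdot\xi-\xi\|^2\ge\gamma\|\xi\|^2$$
for all $\xi$ orthogonal to the invariant vectors.

Apply this to conjugation on $\ell\times\ell$ matrices. The action on the projective line is doubly transitive, so the only invariant matrices are multiples of $I$. If $C\succeq0$ has unit norm and rank $d$, then $(\operatorname{tr}C)^2\le d$. Hence
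$$\Delta(C):=\|uCu-C\|_F^2+\|wCw^\top-C\|_F^2\ge\gamma(1-d/\ell).\tag{14}$$

Write $T^{1/2}=(K_1\ K_2)$, so that $K_i^\top K_j$ is the $(i,j)$ block of $T$. By (13),
$$4R^L_{12}=\operatorname{tr}(C_1C_2),\qquad16(R^L_{13}+R^L_{23})=\operatorname{tr}\{C_3(K_1C_1K_1^\top+K_2C_2K_2^\top)\}.\tag{15}$$
Without reduction, $C_1=C_2=I/\sqrt\ell$ and $C_3=T/\|T\|_F$, where $\|T\|_F^2=9\ell/4$. The two quantities in (15) then equal $1$ and $3/2$.

For any symmetric $C$ of unit norm,
$$\|K_1CK_1^\top+K_2CK_2^\top\|_F^2=2+\tfrac18\operatorname{tr}(CuCu)+\tfrac18\operatorname{tr}(CwCw^\top)=\tfrac94-\tfrac1{16}\Delta(C).\tag{16}$$

Let $\eta=\|R^L(\Sigma)-R(\Sigma)\|_\infty\le1$. The first identity in (15) gives $\|C_1-C_2\|_F^2\le8\eta$. Since $\|K_2\|_{\rm op}^2\le5/4$, replacing $C_2$ by $C_1$ changes the second quantity in (15) by at most $4\sqrt\eta$. The Cauchy–Schwarz inequality and (16) now give
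$$\tfrac32-32\eta\le\left(\tfrac94-\tfrac1{16}\Delta(C_1)\right)^{1/2}+4\sqrt\eta\le\tfrac32-\tfrac1{48}\Delta(C_1)+4\sqrt\eta .$$
Thus $\Delta(C_1)\le1728\sqrt\eta$. Since $\operatorname{rank}C_1=\operatorname{rank}L_1$, (14) proves the claim with $c=(\gamma/1728)^2$. □
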